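\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}

\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\K{\mathbb{K}}
\def\EE{\mathcal{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\e{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The rank of a random matrix with small atoms]{The worst-case large deviation rate for the rank of a random matrix with small atoms}
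\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be an $n\times n$ matrix, $n\ge 2$, with independent entries in $\C$ or in the field of Laurent series over a finite field. If no entry has an atom of mass greater than $p$, then for all $1\le k\le n$ and $\e\in(0,1)$,
\[
 \P(\rank(A)\le n-k)\le (Cp)^{(1-\e)k(n-1)},
\]
where $C$ depends only on $\e$ and the field. For $k<n$, entries drawn from a geometric progression make this probability at least $(p/16)^{k(n-1)}$. This determines the worst-case rate as $p\to0$, uniformly in $n$ and $k<n$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec: intro}

A matrix of independent random signs is rarely singular. Koml\'os \cite{Komlos} showed that the probability of this event tends to zero with the dimension. Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed that it is exponentially small, and Tikhomirov \cite{Tikh} found the exponent.

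Losing $k$ dimensions is less likely still. Rudelson \cite{R} proved that an $n\times n$ matrix $A$ with i.i.d.\ non-constant subgaussian entries satisfies
\begin{equation}\label{eq: Rudelson}
 \P(\rank(A)\le n-k)\le \exp(-c'kn)
\end{equation}
for $k\le c\sqrt n$. Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} obtained \eqref{eq: Rudelson} for all $k$ when the entries are random signs. Polavarapu \cite{Pol} extended this to independent real entries satisfying
\begin{equation}\label{eq: atoms}
 \sup_x\P(a_{i,j}=x)\le p\qquad\text{for all } i,j
\end{equation}
with $p<1$, the constant $c'>0$ depending only on $p$. For Bernoulli entries, the exact rate was found by Jain, Sah and Sawhney \cite{JSS} for fixed $k$, and by Song and Wang \cite{SW} for $k=o(\sqrt{\log n})$.

Thus neither the moment assumption nor the restriction on $k$ is needed in \eqref{eq: Rudelson}. We ask how large the constant $c'$ can be made if only \eqref{eq: atoms} is known. The distribution is allowed to change with $n$, and $p$ may be arbitrarily small compared with $1/n$.

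Earlier work on this question has concentrated on $k=1$. Bourgain, Vu and Wood \cite{BVW} bounded the singularity probability by $(\sqrt p+o(1))^n$ when the entries lie in a set of complex numbers of bounded cardinality and $n\to\infty$. Karingula and Lovett \cite{KL} proved the bound $p^{cn}$ for the uniform distribution on a symmetric interval of integers, and conjectured it for other real distributions. Shkredov and Shparlinski \cite{SS} considered entries uniform on an arbitrary set of $q$ real numbers, with $n\ge4$ fixed. They showed that the determinant takes any given value with probability $O(q^{-2+2/n})$, and conjectured the bound $O(q^{-c\log n})$.

We determine the best constant to first order as $p\to0$, for all $n$ and $k<n$ at once. The argument does not use the order of the real line. It applies to complex entries, and also in positive characteristic. Throughout the paper, $\K$ is either $\C$ or the field $\F_\nu((z))$ of Laurent series over the field with $\nu$ elements.

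\begin{theorem}\label{thm: upper}
For every $\e\in(0,1)$ there is $C=C(\e,\K)$ with the following property. Let $n\ge2$, $1\le k\le n$ and $p\in(0,1)$. Let $A$ be an $n\times n$ matrix with independent entries in $\K$ satisfying \eqref{eq: atoms}. Then
\[
 \P(\rank(A)\le n-k)\le (Cp)^{(1-\e)k(n-1)}.
\]
\end{theorem}

The exponent cannot be increased beyond $k(n-1)$, even for i.i.d.\ bounded real entries. The example is elementary, and its case $k=1$ appears in \cite[Section 4.1]{SS}.

\begin{proposition}\label{prop: lower}
Let $1\le k<n$ and $p\in(0,1)$. Let $g\in\K$ be neither zero nor a root of unity. If the entries of $A$ are i.i.d.\ and uniform on $\{1,g,\dots,g^{q-1}\}$, where $q=\lceil 1/p\rceil$, then \eqref{eq: atoms} holds and
\[
 \P(\rank(A)\le n-k)\ge (p/16)^{k(n-1)}.
\]
\end{proposition}

Consequently, the largest $c'$ for which \eqref{eq: atoms} implies \eqref{eq: Rudelson} is
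\[
 c'=(1+o(1))\Big(1-\frac1n\Big)\log\frac1p\qquad\text{as } p\to0,
\]
where $o(1)$ is uniform over $1\le k<n$.

\begin{remark}
Theorem \ref{thm: upper} has content only for $p<1/C$, so it does not improve the results on Bernoulli matrices quoted above. We do not determine whether the loss $\e$ can be removed.
\end{remark}

\begin{remark}
A countable field of characteristic zero embeds in $\C$. Hence the theorem holds, with the constant $C(\e,\C)$, for countably valued entries in any field of characteristic zero. Some assumption on the field is necessary. If the entries are uniform on $\F_q$, then the last $k$ rows fall into a given $(n-k)$-dimensional subspace containing the other rows with probability $q^{-k^2}$. So the theorem fails in the algebraic closure of a finite field. Taking $k=1$ and $n\to\infty$ also shows that $C(\e,\F_\nu((z)))\ge\nu$.
\end{remark}

We record two consequences. The first gives the bound conjectured in \cite{KL} for $p\le1/2$ and extends it to every corank. The second proves Conjecture 4.1 of \cite{SS} with a linear function of $n$ in place of $c\log n$, also for complex sets.

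\begin{corollary}\label{cor: conjectures}
Let $A$, $n$, $k$, $p$, $\e$ and $C$ be as in Theorem \ref{thm: upper}.
\begin{enumerate}
\item If $A$ is real and $p\le 1/2$, then $\P(\rank(A)\le n-k)\le p^{ckn}$, where $c>0$ is an absolute constant.
\item For every $a\in\K$, we have $\P(\det A=a)\le (Cp)^{(1-\e)(n-1)/2}$.
\end{enumerate}
\end{corollary}

The motivation for \cite{R} included a question of Feige and Lellouche \cite{FL} on the smallest rank of an $m\times m$ submatrix of a random $m\times N$ matrix. Corollary \ref{cor: submatrices} estimates this rank from both sides for i.i.d.\ entries with small atoms.

\section{Notation and the outline of the proof}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Logarithms are natural. A \emph{flat} is a translate of a linear subspace of $\K^n$, and dimensions are taken over $\K$. The field $\F_\nu((z))$ carries the non-archimedean absolute value with $|z|=1/\nu$. Random elements of $\K$ are Borel measurable. Volumes and densities in a complex Euclidean space refer to the underlying real space.

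\subsection{Outline of the proof}
After conditioning, each row is uniform on a product of $n$ sets of cardinality $q\approx1/p$. Let $V$ be a possible row space, of codimension $k$, and let $\rho$ be the probability that a row falls into $V$. As in \cite{KKS} and \cite{HKSS}, we replace rows by other random vectors which are more likely to lie in $V$. Each linearly independent replacement improves the final bound by the ratio of the two probabilities. The $k$ redundant rows contribute a further factor $\rho^k$.

In \cite{KKS,HKSS}, the replacements are sparse vectors, and the comparison is made by Fourier analysis. Here we take one point $x\in V$ and sample the other vectors from small boxes around $x$. Counting within boxes of a Cartesian product is a familiar device of incidence geometry; see \cite{ST,SdZ,SS}. Suppose that every coordinate set is cut into $t$ blocks, and that a flat of codimension $l$ meets about a $t^{-l}$ fraction of the resulting boxes. Then restricting to the box of $x$ typically multiplies the density of $V$ by $t^l$.

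We repeat this subdivision about $\log q/\log t$ times. Inside a small box, the points of $V$ may span a flat of dimension $d<n-k$. Fewer independent vectors are then available, but the density grows faster. One subdivision gains about $t^{(n-d)(k+d-1)}$, and
\[
 (n-d)(k+d-1)\ge k(n-1)\qquad\text{for } 1\le d\le n-k.
\]
This is the source of the exponent.

Two difficulties have to be overcome. First, $\K$ has no intervals to serve as blocks. We order each coordinate set along a tree of squares or balls and take blocks of consecutive points. The diameters of these blocks can be wildly different. Section \ref{sec: large} shows that a flat nevertheless meets few boxes, by charging each box to a basis of maximal volume. For earlier uses of valuations in problems of this kind, see \cite{BJ,BM}.

Second, this estimate loses a power of $\binom nl$, which is too much when $n/l$ is large compared with $t$. Section \ref{sec: small} removes the loss by prescribing the exact values of at most $\e n$ coordinates. Section \ref{sec: rank} combines the two estimates and proves the results stated above.

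\section{Preliminary results}

\subsection{Distributions with small atoms}
We use the observation of Odlyzko \cite{Odl}: a vector with independent coordinates whose atoms are at most $p$ lies in a given flat of codimension $l$ with probability at most $p^l$. Indeed, on the flat, some $l$ coordinates are determined by the others. We also need a standard decomposition.

\begin{lemma}\label{lem: mixture}
Let $\xi\in\K$ have atoms of mass at most $p$, and let $q<1/p$ be a positive integer. Then the law of $\xi$ is a mixture of uniform distributions on $q$-element sets.
\end{lemma}

\begin{proof}
Since $\K$ is Borel isomorphic to $\R$, we may assume that $\xi$ is real. Let $\psi$ be its quantile function. Then $\xi$ is distributed as $\psi((i+U)/q)$, where $i$ and $U$ are independent and uniform on $\{0,\dots,q-1\}$ and $(0,1)$. For each fixed $U$, these $q$ values are distinct. Otherwise $\psi$ would be constant on an interval of length $1/q>p$.
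\end{proof}

\subsection{Tiles, blocks and boxes}\label{subsec: tiles}
Only finitely many elements of $\K$ will be considered at a time. If $\K=\C$, set $\beta=2$ and choose $z_0\in\C$ whose real and imaginary parts are smaller than those of all these elements. For $r\in\beta^{\Z}$, a \emph{tile of side $r$} is a square $z_0+r(v+[0,1)^2)$ with $v\in\Z^2$. If $\K=\F_\nu((z))$, set $\beta=\nu$ and let the tiles of side $r\in\beta^\Z$ be the closed balls of radius $r$.

In both cases, the tiles of side $r$ partition $\K$. Each of them splits into tiles of side $r/\beta$, four in the first case and $\nu$ in the second. All the elements under consideration lie in one tile. Order the parts of every tile arbitrarily, and order the elements lexicographically by the nested tiles containing them. Then each tile meets any set $S$ of these elements in a set of consecutive points of $S$.

\begin{definition}
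A \emph{$t$-grid} is a product $G=S_1\times\dots\times S_n$ of finite sets ordered as above, in which each $S_j$ is cut into $t$ \emph{blocks} of consecutive points. The blocks of $S_j$ must have the same cardinality, at least $2$. We denote the uniform probability measure on $G$ by $\mu$.

A \emph{box} with \emph{frozen set} $R\subset[n]$ is a product whose $j$-th factor is a point of $S_j$ for $j\in R$ and a block of $S_j$ for $j\notin R$. The box is \emph{full} if $R=\varnothing$.

The \emph{width} $w(I)$ of a block $I$ is the largest $r\in\beta^\Z$ such that no tile of side $r$ contains $I$.
\end{definition}

By definition, a block $I$ lies in a tile of side $\beta w(I)$.

\begin{lemma}\label{lem: two blocks}
A tile of side $r$ meets at most two blocks of $S_j$ of width at least $r$.
\end{lemma}

\begin{proof}
Such a block is not contained in the tile. If it meets the tile, it must therefore contain the first or the last point of $S_j$ in that tile.
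\end{proof}

\subsection{Densities of linear images}
The next lemma is a complex version of a theorem of Rudelson and Vershynin \cite{RV}. We use the argument of Ball \cite{Ball}; see also \cite{LPP}. It relies on the geometric Brascamp--Lieb inequality \cite{Barthe}: if $P_i$ are orthogonal projections of a Euclidean space onto subspaces $E_i$, and $\sum_i c_iP_i=\mathrm{Id}$ with $c_i>0$, then
\[
 \int\prod_i g_i(P_iy)^{c_i}\,dy\le\prod_i\Big(\int_{E_i}g_i\Big)^{c_i}
\]
for all integrable $g_i\ge0$.

\begin{lemma}\label{lem: density}
Let $\zeta_1,\dots,\zeta_m$ be independent complex random variables with densities $f_i\le B$. Let $a_1,\dots,a_m$ span a complex Euclidean space of dimension $d\ge1$, and put $M=\sum_i a_ia_i^*$. Then $\sum_i\zeta_ia_i$ has density at most $(eB)^d/\det M$.
\end{lemma}

\begin{proof}
The real Jacobian of $M^{1/2}$ is $\det M$, so we may assume that $M=\mathrm{Id}$. The map $L\zeta=\sum_i\zeta_ia_i$ then satisfies $LL^*=\mathrm{Id}$, and the density at a point $v$ equals
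\[
 \int_{\ker L}\prod_i f_i\big((L^*v)_i+y_i\big)\,dy.
\]
Let $v_i$ be the orthogonal projection of the $i$-th coordinate vector onto $\ker L$, and let $c_i=\norm{v_i}_2^2$. Then $\sum_i(1-c_i)=d$. A factor with $c_i=0$ is constant and at most $B$.

For the other indices, let $P_i$ be the projection onto $\C v_i$. On $\ker L$, we have $\sum_ic_iP_i=\mathrm{Id}$, and $y_i$ is a linear function of $P_iy$ with $|y_i|=\sqrt{c_i}\norm{P_iy}_2$. In the Brascamp--Lieb inequality, the $i$-th factor therefore contributes
\[
 \Big(\frac1{c_i}\int_\C f_i^{1/c_i}\Big)^{c_i}\le c_i^{-c_i}B^{1-c_i}\le(eB)^{1-c_i}.
\]
It remains to multiply these bounds.
\end{proof}

\subsection{Replacing the rows}
We state the replacement argument of \cite{KKS} in a form which does not specify how the new vectors are generated.

\begin{lemma}\label{lem: replace}
Let $X_1,\dots,X_n\in\K^n$ be independent, finitely supported random vectors, and put $\rho(V)=\max_i\P(X_i\in V)$. Let $\pi$ be a finitely supported measure of total mass $Z$ on the linear subspaces of $\K^n$. Assume that
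\[
 \sum_{W\subset V}\pi(W)\,\rho(V)^{-k-\dim W}\ge\Gamma>0
\]
for every subspace $V$ of codimension $k$ with $\rho(V)>0$. Then
\[
 \P\big(\dim\Span(X_1,\dots,X_n)=n-k\big)\le 2^nZ/\Gamma.
\]
\end{lemma}

\begin{proof}
Let $W\subset V$. If the vectors $X_i$ span $V$, then $n-k-\dim W$ of them span $V$ together with $W$, and the other $k+\dim W$ lie in $V$. By independence,
\[
 \rho(V)^{-k-\dim W}\,\P\big(\Span(X_1,\dots,X_n)=V\big)
 \le\sum_{I\subset[n]}\P\big(W+\Span(X_i,\ i\in I)=V\big).
\]
Multiply by $\pi(W)$ and sum over the pairs $W\subset V$. For fixed $W$ and $I$, the probabilities on the right add up to at most $1$.
\end{proof}

\section{Flats of large codimension}\label{sec: large}

The following estimate holds in every codimension $l$. It will be useful when $n/l$ is much smaller than $t$.

\begin{proposition}\label{prop: large}
Let $G\subset\K^n$ be a $t$-grid, and let $F$ be a flat of codimension $l$. The full boxes meeting $F$ have total measure at most
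\[
 C_0^l\binom nl^4t^{-l},
\]
where $C_0\ge1$ depends only on $\K$.
\end{proposition}

\begin{proof}
Put $d=n-l$ and $B=\binom nl$. We must show that $F$ meets at most $C_0^lB^4t^d$ full boxes. This is clear if $d=0$ or $l=0$. Write
\[
 F=\{(x_j^0+\varphi_jv)_{j\in[n]}:\ v\in\K^d\},
\]
where the $\varphi_j$ are row vectors. If $\varphi_j=0$, then $F$ determines the $j$-th block. Deleting this coordinate preserves $d$ and does not increase the claimed bound. So we assume that all $\varphi_j$ are non-zero.

Let $I_1\times\dots\times I_n$ meet $F$ at a point $x$, and put $w_j=w(I_j)$. Choose a set $J\subset[n]$ of cardinality $d$ maximizing
\begin{equation}\label{eq: max volume}
 \big|\det(\varphi_j)_{j\in J}\big|\prod_{j\in J}w_j^{-1}.
\end{equation}
There are at most $Bt^d$ possibilities for $J$ and the blocks $I_j$, $j\in J$. Fix one of them and relabel so that $J=[d]$. We count the possibilities for the remaining blocks.

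\smallskip
\emph{The case $\K=\F_\nu((z))$.}
For $j>d$, write $\varphi_j=\sum_{i\le d}\lambda_{j,i}\varphi_i$ and put $r_j=\max_{i\le d}|\lambda_{j,i}|w_i$. This number is determined by the fixed data. By Cramer's rule and the maximality of \eqref{eq: max volume}, $r_j\le w_j$. By the ultrametric inequality, $x_j$ lies in a fixed ball of radius $\nu r_j$, which consists of $\nu$ tiles of side $r_j$. Lemma \ref{lem: two blocks} leaves at most $2\nu$ choices for $I_j$. Hence there are at most $(2\nu)^lBt^d$ boxes.

\smallskip
\emph{The case $\K=\C$.}
The widths $w_j$, $j>d$, are unknown. We will replace them by numbers $r_j\le w_j$ taken from a short list. For $j\ge d$ and positive numbers $r_1,\dots,r_j$, define the positive definite matrix
\[
 M_j(r)=\sum_{i\le j}r_i^{-2}\varphi_i^*\varphi_i.
\]
The Cauchy--Binet formula and the maximality of \eqref{eq: max volume} give
\begin{equation}\label{eq: CB}
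 \det M_n(w)\le B\det M_d(w).
\end{equation}

Set $r_j=w_j$ for $j\le d$. For $j=d+1,\dots,n$ in turn, define $\sigma_j>0$ by
\[
 \sigma_j^2=\varphi_jM_{j-1}(r)^{-1}\varphi_j^*.
\]
Choose $\bar\sigma_j\in2^\Z$ with $\sigma_j\le\bar\sigma_j<2\sigma_j$, and set
\[
 r_j=\min(w_j,\bar\sigma_j)=2^{-m_j}\bar\sigma_j.
\]
The $m_j$ are non-negative integers. Together with the fixed data, they determine $r$ recursively.

Since $r_i\le w_i$, the matrix $M_{j-1}(r)-M_{j-1}(w)$ is positive semidefinite. Thus $\sigma_j^2\le\varphi_jM_{j-1}(w)^{-1}\varphi_j^*$, and
\[
 \frac{\det M_j(r)}{\det M_{j-1}(r)}
 =1+\frac{\sigma_j^2}{r_j^2}
 \le\max\Big(2,\,1+\frac{\sigma_j^2}{w_j^2}\Big)
 \le2\,\frac{\det M_j(w)}{\det M_{j-1}(w)}.
\]
Multiplying over $j$ and using \eqref{eq: CB}, we get
\begin{equation}\label{eq: D}
 D:=\frac{\det M_n(r)}{\det M_d(r)}=\prod_{j>d}\Big(1+\frac{\sigma_j^2}{r_j^2}\Big)\le2^lB.
\end{equation}
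As $4^{m_j}\le4\sigma_j^2/r_j^2$, it follows that $2^{\sum m_j}\le(8^lB)^{1/2}$. The sum of $2^{-\sum m_j}$ over all sequences of $l$ non-negative integers is $2^l$. Hence there are at most $2^l(8^lB)^{1/2}\le6^lB$ possibilities for $r$.

Fix $r$ as well. Let $T$ be the $l\times d$ matrix expressing the vectors $\varphi_j/r_j$, $j>d$, in the basis $\varphi_j/r_j$, $j\le d$. Then
\[
 \det(\mathrm{Id}+TT^*)=\det(\mathrm{Id}+T^*T)=D.
\]
For $j\le d$, the coordinate $x_j$ lies in a fixed square of side $2r_j$. Therefore $(x_j/r_j)_{j>d}$ lies in a fixed translate of $2T[0,1]^{2d}\subset\R^{2l}$. After the same rescaling, the tiles of side $r_j$ containing $x_j$, $j>d$, form a cube of a fixed unit tiling of $\R^{2l}$.

All these cubes lie in one translate of $2U[0,1]^{2n}$, where $U$ is the real $2l\times2n$ matrix representing $(T\ \ \mathrm{Id})$. The volume of the zonotope $U[0,1]^{2n}$ is the sum of the absolute values of the maximal minors of $U$. Moreover, $\det(UU^\top)=D^2$. By the Cauchy--Schwarz inequality, the Cauchy--Binet formula and \eqref{eq: D}, the number of cubes is at most
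\[
 4^l\binom{2n}{2l}^{1/2}D\le4^l\Big(\frac{en}l\Big)^l2^lB\le(8e)^lB^2.
\]

Since $r_j\le w_j$, Lemma \ref{lem: two blocks} shows that each cube leaves at most $2^l$ choices of the blocks $I_j$, $j>d$. The number of boxes is thus at most
\[
 Bt^d\cdot6^lB\cdot(8e)^lB^2\cdot2^l=(96e)^lB^4t^d. \qedhere
\]
\end{proof}

\section{Subspaces of small codimension}\label{sec: small}

We now eliminate the dependence on $n$ by allowing a small proportion of frozen coordinates.

\begin{proposition}\label{prop: small}
Let $\e\in(0,1/10]$ and $t\ge t_0(\e,\K)$. Let $G\subset\K^n$ be a $t$-grid, and let $V$ be a linear subspace of codimension $k\ge1$. Then $V\cap G$ can be covered by boxes, each with at most $\e n$ frozen coordinates, whose measures add up to at most $t^{-(1-\e)k}$.
\end{proposition}

We will write $V$ as the set of solutions of a vector equation $\sum_jy_ja_j=0$. The coordinates lying in the widest blocks spread this sum out. The positions of the other coordinates inside their blocks should change it very little. For this to hold, the vectors $a_j$ of the first group must dominate most of the others, in the following sense.

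Let $a_1,\dots,a_n\in\K^k$, and let $m\ge2k$ be an integer. For $I\subset[n]$, put $E_I=\Span(a_i,\ i\in I)$. If $\K=\C$, regard $M_I=\sum_{i\in I}a_ia_i^*$ as an operator on $E_I$, and set
\[
 T(I)=\{j\notin I:\ a_j\notin E_I\ \text{ or }\ a_j^*M_I^{-1}a_j>2k/m\}.
\]
If $\K=\F_\nu((z))$, set
\[
 T(I)=\{j:\ a_j\notin\Lambda_I\},\qquad
 \Lambda_I=\Big\{\sum_{i\in I}\lambda_ia_i:\ |\lambda_i|\le1\Big\}.
\]
In both cases, $a_j\in E_I$ whenever $j\notin T(I)$.

\begin{lemma}\label{lem: selection}
Every $J\subset[n]$ with $|J|\ge m$ contains a set $I=I(J)$ such that $|I|\le m$ and $T(I)\cap J=\varnothing$. If $\K=\F_\nu((z))$, the vectors $a_i$, $i\in I$, can be taken linearly independent.
\end{lemma}

\begin{proof}
If $E_J=\{0\}$, take $I=\varnothing$. Assume that $E_J\ne\{0\}$. For $\K=\F_\nu((z))$, choose a basis of $E_J$ among the $a_j$, $j\in J$, whose determinant has the largest absolute value, and apply Cramer's rule.

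For $\K=\C$, choose $I\subset J$ with $|I|=m$ maximizing the determinant of $\sum_{i\in I}a_ia_i^*$ on $E_J$. The maximum is positive, so $E_I=E_J$. Let $j\in J\setminus I$ and $I'=I\cup\{j\}$. The numbers $\tau_i=a_i^*M_{I'}^{-1}a_i$, $i\in I'$, add up to $\dim E_J\le k$. Removing $i$ from $I'$ multiplies the determinant by $1-\tau_i$. By maximality, $\tau_j$ is the smallest of these numbers, so $\tau_j\le k/m\le1/2$. Hence
\[
 a_j^*M_I^{-1}a_j=\frac{\tau_j}{1-\tau_j}\le\frac{2k}m. \qedhere
\]
\end{proof}

When $J$ is random, a union bound over $I$ will show that $T(I(J))$ is small. This kind of sampling argument goes back to Clarkson \cite{Clarkson}. A related statement on leverage scores appears in \cite{CLMMPS}.

\begin{proof}[Proof of Proposition \ref{prop: small}]
If $n\le k\log^2t$, then Proposition \ref{prop: large} gives a covering by full boxes of total measure at most $(C_0e^4t^{-1}\log^8t)^k$, which suffices. Assume from now on that
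\begin{equation}\label{eq: n large}
 n>k\log^2t.
\end{equation}
In particular, $n$ and $n/k$ are large in terms of $\e$.

For each $j$, call $\lceil\e t/8\rceil$ blocks of $S_j$ of the largest widths \emph{wide}, breaking ties arbitrarily. Their proportion $\alpha$ lies in $[\e/8,\e/6]$. Let $w_j$ be the smallest width of a wide block of $S_j$. Put $\omega_j=w_j$ if $\K=\C$, and otherwise choose $\omega_j\in\K$ with $|\omega_j|=w_j$. Let $X$ be uniform on $G$, and set $Y_j=X_j/\omega_j$. There are vectors $a_1,\dots,a_n$ spanning $\K^k$ such that
\[
 X\in V\quad\Longleftrightarrow\quad\sum_{j=1}^nY_ja_j=0.
\]
Let $J$ be the set of indices $j$ for which $X_j$ lies in a wide block. It contains each index independently with probability $\alpha$, and it is determined by the full box containing $X$.

\smallskip
\emph{Step 1: exceptional sets $J$.}
Choose $\delta=\delta(\e)\in(0,\e/32]$ with $2\delta\log(e/\delta)\le\e^2/48$, and let $m=\lceil\delta n\rceil$. By \eqref{eq: n large}, $2k\le m\le2\delta n$. Call $J$ \emph{regular} if
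\[
 m\le|J|\le\e n/3\qquad\text{and}\qquad|T(I(J))|\le\e n/3.
\]
By Chernoff's inequality, the first condition fails with probability at most $2e^{-c\e n}$. If only the second one fails, then $J$ misses a set $T(I)$ with $|I|\le m$ and $|T(I)|>\e n/3$. This has probability at most
\[
 (en/m)^m(1-\alpha)^{\e n/3}\le(e/\delta)^{2\delta n}e^{-\e^2n/24}\le e^{-\e^2n/48}.
\]
In view of \eqref{eq: n large}, the event that $J$ is not regular has probability at most $t^{-k}$. It is a disjoint union of full boxes, and we include all of them in the covering.

\smallskip
\emph{Step 2: conditioning on a regular set.}
Condition on a regular $J$, and write
\[
 I=I(J),\quad T=T(I),\quad N=[n]\setminus(J\cup T),\quad E=E_I,\quad d=\dim E.
\]
The coordinates remain independent, and their atoms are at most $1/(\alpha t)$. By Lemma \ref{lem: two blocks},
\begin{equation}\label{eq: spread}
 \P(X_i\in\Delta\mid J)\le\frac2{\alpha t}
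 \qquad\text{for } i\in J\text{ and every tile $\Delta$ of side } w_i.
\end{equation}
For $j\in N$, the block of $X_j$ lies in a tile of side $\beta w_j$. Let $\bar Y_j$ be the average of $Y_j$ over this block if $\K=\C$, and its value at the first point of the block otherwise. Then $|Y_j-\bar Y_j|$ is at most $3$ in the first case and at most $\nu$ in the second. Put
\[
 y=\sum_{j\in J\cup T}Y_ja_j+\sum_{j\in N}\bar Y_ja_j.
\]
This vector is constant on each box with frozen set $J\cup T$, and $|J\cup T|\le\e n$. Furthermore,
\begin{equation}\label{eq: y}
 X\in V\quad\Longrightarrow\quad y=-\sum_{j\in N}(Y_j-\bar Y_j)a_j.
\end{equation}
The event $y\in E$ depends only on the coordinates in $T$. The vectors $a_j$, $j\in T$, span $\K^k/E$, so Odlyzko's bound gives
\begin{equation}\label{eq: quotient}
 \P(y\in E\mid J)\le(\alpha t)^{-(k-d)}.
\end{equation}

\smallskip
\emph{Step 3: the case $\K=\F_\nu((z))$.}
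By \eqref{eq: y}, $X\in V$ implies $y\in z^{-1}\Lambda_I$. Condition further on the coordinates outside $I$, assuming that $y\in E$. The vectors $a_i$, $i\in I$, are linearly independent. So the event $y\in z^{-1}\Lambda_I$ confines each $X_i$, $i\in I$, to a ball of radius $\nu w_i$. By \eqref{eq: spread} and \eqref{eq: quotient},
\[
 \P(y\in z^{-1}\Lambda_I\mid J)\le\Big(\frac{2\nu}{\alpha t}\Big)^k.
\]
This event is a disjoint union of boxes with frozen set $J\cup T$. Averaging over $J$ and adding the boxes of Step 1 completes the proof in this case.

\smallskip
\emph{Step 4: the case $\K=\C$.}
Let $M=M_{I\cup N}$, an operator on $E$, and put $\norm v_M=\|M^{-1/2}v\|_2$. For a positive semidefinite $P$, we have $\det(\mathrm{Id}+P)\le e^{\tr P}$. The definition of $T$ therefore gives
\begin{equation}\label{eq: det ratio}
 \frac{\det M}{\det M_I}\le\exp\Big(\sum_{j\in N}a_j^*M_I^{-1}a_j\Big)\le e^{2k/\delta}.
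\end{equation}

The sum in \eqref{eq: y} is occasionally large, and we need to detect this by freezing few coordinates. Fix a partition of $[n]$ into $b\le3/\e$ sets $R_1,\dots,R_b$ of cardinality at most $\e n$, and put
\[
 Z_h=\sum_{j\in N\cap R_h}(Y_j-\bar Y_j)a_j.
\]
Given the full box of $X$, the summands are independent and centered. By Hoeffding's lemma, for every $v\in E$,
\[
 \E\Big[\exp\big(\operatorname{Re}\langle v,M^{-1/2}Z_h\rangle\big)\,\Big|\,J\Big]
 \le\exp\Big(\frac92\sum_{j\in N}|\langle v,M^{-1/2}a_j\rangle|^2\Big)
 \le e^{9\norm v_2^2/2}.
\]
Average this over $v=g/\sqrt{18}$, where $g$ is a standard Gaussian vector in $E\cong\R^{2d}$. We obtain $\E[\exp(\norm{Z_h}_M^2/36)\mid J]\le2^d$. Put $L=6\sqrt{k\log t}$ and $\BB_h=\{\norm{Z_h}_M>L\}$. Then
\begin{equation}\label{eq: noise}
 \P(\BB_h\mid J)\le(2/t)^k.
\end{equation}
The event $\BB_h$ is a disjoint union of boxes with frozen set $R_h$.

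If $X\in V$ and none of the events $\BB_h$ occurs, then by \eqref{eq: y}, the event
\[
 \EE=\{y\in E,\ \norm y_M\le bL\}
\]
occurs. It is a disjoint union of boxes with frozen set $J\cup T$. We claim that
\begin{equation}\label{eq: signal}
 \P(\EE\mid J)\le\Big(\frac{C(\e)\log t}t\Big)^k.
\end{equation}
For $d=0$, this follows from \eqref{eq: quotient}. Otherwise, condition further on the coordinates outside $I$, assuming that $y\in E$. Let $U_i$, $i\in I$, be uniform in the unit disc, independent of each other and of $X$. A disc of radius $w_i$ meets at most nine tiles of side $w_i$. So by \eqref{eq: spread}, $Y_i+U_i$ has density at most $6/(\alpha t)$.

Since $\E\|\sum_{i\in I}U_ia_i\|_M^2\le k/2$, this norm is at most $L$ with probability at least $1/2$. The ball of radius $(b+1)L$ in the norm $\norm\cdot_M$ has volume $\det M\cdot(\pi(b+1)^2L^2)^d/d!$. Apply Lemma \ref{lem: density} to $\sum_{i\in I}(Y_i+U_i)a_i$. It shows that the conditional probability of $\norm y_M\le bL$ is at most
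\[
 2\,\frac{\det M}{\det M_I}\Big(\frac{6e}{\alpha t}\Big)^d\frac{(\pi(b+1)^2L^2)^d}{d!}
 \le C'(\e)^k\Big(\frac{\log t}t\Big)^d.
\]
Here we used \eqref{eq: det ratio} and $k^d/d!\le e^k$. Multiplying by \eqref{eq: quotient} proves \eqref{eq: signal}.

Average \eqref{eq: noise} and \eqref{eq: signal} over regular $J$, and add the boxes of Step 1. The measures of the boxes in the resulting covering add up to at most
\[
 t^{-k}+b(2/t)^k+\big(C(\e)t^{-1}\log t\big)^k\le t^{-(1-\e)k},
\]
provided that $t_0$ is large enough.
\end{proof}

\section{Rank of a random matrix}\label{sec: rank}

Fix an integer $H\ge10$, and let $t$ be an integer which is large in terms of $H$ and $\K$. Let $n\ge2$, and set
\[
 \e=\frac1H,\qquad q=2t^H,\qquad\theta=t^{1-\e},\qquad f=\lfloor\e n\rfloor,\qquad\eta=\frac1{8H^2}.
\]
Assume first that each entry $a_{i,j}$ is uniform on a set $S_{i,j}\subset\K$ of cardinality $q$. The $i$-th row $X_i$ is then uniform on $G_i=\prod_jS_{i,j}$. Order these sets as in Section \ref{subsec: tiles}. For $s\in[H]$, cutting each of them into $t^s$ blocks makes $G_i$ a $t^s$-grid. We call its boxes the boxes of \emph{level} $s$.

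We define the measure $\pi$ for Lemma \ref{lem: replace}. A \emph{scheme} consists of an index $i\in[n]$, sets $R_1,\dots,R_H\subset[n]$, and integers $n\ge m_1\ge\dots\ge m_H\ge0$. For $h\in[m_1]$, put
\[
 s(h)=\max\{s:\ m_s\ge h\}.
\]
The scheme generates a random subspace in the following way. Choose $x$ uniformly in $G_i$. Given $x$, choose independent points $y_1,\dots,y_{m_1}$, where $y_h$ is uniform in the box of level $s(h)$ with frozen set $R_{s(h)}$ that contains $x$. Take $W=\Span(x,y_1,\dots,y_{m_1})$.

Let $\pi$ be the sum of the laws of $W$ over all schemes, plus a unit mass at the subspace $\{0\}$. Its total mass satisfies
\begin{equation}\label{eq: mass}
 Z\le1+n2^{nH}(n+1)^H\le8^{nH}.
\end{equation}

\begin{lemma}\label{lem: score}
Let $V$ be a subspace of codimension $k\ge1$ with $\rho=\max_i\P(X_i\in V)>0$. Then
\[
 \sum_{W\subset V}\pi(W)\rho^{-k-\dim W}\ge\frac12\,\eta^{2n}\,\theta^{k(H-1)(n-1-2f)}.
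\]
\end{lemma}

\begin{proof}
If $\rho\le4q^{-n}$, then $W=\{0\}$ alone contributes at least $\rho^{-k}\ge t^{Hnk}$, which is enough. Assume that $\rho>4q^{-n}$. Fix an index $i$ attaining $\rho$. Let $\mu$ be the uniform measure on $G_i$, and put
\[
 \Omega=V\cap G_i,\qquad D=n-k-2f.
\]
For a non-empty set $P\subset\Omega$, choose a flat of the smallest dimension containing at least $(1-\eta)|P|$ points of $P$. Denote its dimension by $d(P)$ and its intersection with $P$ by $P^*$. Every flat of dimension less than $d(P)$ misses more than $\eta|P|$ points of $P$.

\smallskip
\emph{Step 1: cutting $\Omega$ into pieces.}
For $1\le u\le s\le H$, we construct a family $\PP_{u,s}$ of disjoint non-empty subsets of $\Omega$, called pieces. Each piece $P$ comes with a box $Q(P)\supset P$ of level $s$ and a number $\gamma(P)$, such that
\begin{equation}\label{eq: Kraft}
 \sum_{P\in\PP_{u,s}}\mu(Q(P))\,\theta^{\gamma(P)}\le1.
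\end{equation}

To construct $\PP_{u,u}$, apply Proposition \ref{prop: small} with $t^u$ in place of $t$. Assign each point of $\Omega$ to one box of the covering that contains it. This partitions $\Omega$ into pieces, and \eqref{eq: Kraft} holds with $\gamma(P)=ku$. Each of these boxes has at most $f$ frozen coordinates.

Suppose that $\PP_{u,s}$ has been constructed and $s<H$. Take a piece $P\in\PP_{u,s}$ with $d(P)<D$. Subdivide $Q(P)$ into boxes of level $s+1$ with the same frozen set. Their non-empty intersections $P'$ with $P^*$ become pieces of $\PP_{u,s+1}$, and we set
\[
 \gamma(P')=\gamma(P)+l,\qquad l=n-f-d(P).
\]
Pieces with $d(P)\ge D$ are not subdivided. Note that
\begin{equation}\label{eq: l}
 d(P')\le d(P),\qquad l\ge k+f+1>\max(k,\e n).
\end{equation}
The box $Q(P)$ has at least $n-f$ unfrozen coordinates, and in these coordinates it is a $t$-grid. The projection of $P^*$ to them lies in a flat of codimension $l$. By Proposition \ref{prop: large}, the boxes $Q(P')$ occupy a proportion of $Q(P)$ not exceeding
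\[
 C_0^l\,16^n\,t^{-l}\le(C_0\,16^{1/\e}/t)^l\le\theta^{-l}.
\]
Hence \eqref{eq: Kraft} holds for $\PP_{u,s+1}$.

\smallskip
\emph{Step 2: good points.}
Call $x\in\Omega\setminus\{0\}$ \emph{good} if every piece $P$ containing $x$, in every family, satisfies
\begin{equation}\label{eq: good}
 x\in P^*\qquad\text{and}\qquad\frac{\mu(P)}{\mu(Q(P))}\ge\eta\rho\,\theta^{\gamma(P)}.
\end{equation}
In each family, the first requirement excludes a set of measure at most $\eta\rho$. By \eqref{eq: Kraft}, so does the second. There are at most $H^2$ families, and the origin has measure at most $q^{-n}<\rho/4$. Thus the good points have measure at least $\rho/2$.

\smallskip
\emph{Step 3: the scheme of a good point.}
Fix a good point $x$. Let $u$ be the first level at which the piece $P\in\PP_{u,u}$ containing $x$ has $d(P)<D$. If there is no such level, put $u=H$. Let $P_s$ be the piece containing $x$ in $\PP_{s,s}$ for $s\le u$, and in $\PP_{u,s}$ for $s>u$. The latter pieces exist by \eqref{eq: l} and \eqref{eq: good}.

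Write $d_s=d(P_s)$, $\gamma_s=\gamma(P_s)$ and $\gamma_0=0$. The increments of $\gamma$ are
\[
 l_s:=\gamma_{s+1}-\gamma_s=
 \begin{cases}
 k,&0\le s<u,\\
 n-f-d_s,&u\le s<H,
 \end{cases}
\]
and all of them are at least $k$. Let $R_s$ be the frozen set of $Q(P_s)$, and put
\[
 m_s=\big(\min(d_s,D)-1\big)_+.
\]
We have $d_s\ge D$ for $s<u$, and $d_s$ is non-increasing for $s\ge u$. So $m_s$ is non-increasing, and these data form a scheme with index $i$.

For $1\le s<u$, we have $l_s+m_s\ge k+D-1=n-1-2f$. For $u\le s<H$, we have $d_s<D$, and so $l_s+m_s\ge n-1-f$. Therefore
\begin{equation}\label{eq: exponent}
\begin{split}
 k\gamma_H+\sum_{h=1}^{m_1}\gamma_{s(h)}
 &=\sum_{s=0}^{H-1}l_s(k+m_{s+1})
 \ge k\sum_{s=0}^{H-1}(l_s+m_{s+1})\\
 &\ge k\sum_{s=1}^{H-1}(l_s+m_s)
 \ge k(H-1)(n-1-2f).
\end{split}
\end{equation}

\smallskip
\emph{Step 4: the contribution of a good point.}
Run this scheme with the first point equal to $x$. Then $y_h$ is uniform in $Q(P_{s(h)})$. The span of $x,y_1,\dots,y_{h-1}$ has dimension at most $h\le m_{s(h)}<d_{s(h)}$. Hence it misses more than an $\eta$-fraction of $P_{s(h)}$. By \eqref{eq: good}, the conditional probability that $y_h$ lies in $V$ but outside this span is at least $\eta^2\rho\,\theta^{\gamma_{s(h)}}$.

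If this happens for every $h$, then $W\subset V$ and $\dim W=m_1+1$. Thus $x$ contributes to the sum in the lemma at least
\[
 \mu(\{x\})\,\rho^{-k-m_1-1}\prod_{h=1}^{m_1}\eta^2\rho\,\theta^{\gamma_{s(h)}}
 =\frac{\mu(\{x\})}\rho\,\eta^{2m_1}\rho^{-k}\,\theta^{\sum_h\gamma_{s(h)}}.
\]
The ratio in \eqref{eq: good} is at most $1$, so $\rho^{-1}\ge\eta\theta^{\gamma_H}$. Also, $2m_1+k\le2n$. By \eqref{eq: exponent}, the contribution of $x$ is at least
\[
 \frac{\mu(\{x\})}\rho\,\eta^{2n}\,\theta^{k(H-1)(n-1-2f)}.
\]
Summing over the good points proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: upper}]
It suffices to prove the bound with the exponent $(1-6\e)k(n-1)$, where $\e=1/H$ and $H\ge10$. By increasing $C$, we may assume that $p$ is small in terms of $H$ and $\K$. Let $t$ be the largest integer with $q=2t^H<1/p$. Then $t^{-H}\le2^{H+1}p$. By Lemma \ref{lem: mixture}, applied independently to each entry, we may assume that the entries are uniform on sets of cardinality $q$.

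Since $2f\le4\e(n-1)$, we have
\[
 \theta^{(H-1)(n-1-2f)}\ge t^{H(1-\e)^2(1-4\e)(n-1)}\ge t^{H(1-6\e)(n-1)}.
\]
Lemmas \ref{lem: replace} and \ref{lem: score}, together with \eqref{eq: mass}, show that for every $k'\in[n]$,
\[
 \P(\rank(A)=n-k')\le2\big(2\cdot8^H\eta^{-2}\big)^n\,t^{-H(1-6\e)k'(n-1)}.
\]
Summing over $k'\ge k$ gives
\[
 \P(\rank(A)\le n-k)\le C_H^n\,(2^{H+1}p)^{(1-6\e)k(n-1)}.
\]
As $(1-6\e)k(n-1)\ge n/5$, the factor $C_H^n$ can be absorbed into the constant multiplying $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: lower}]
Let $h=\lceil q/2\rceil$ and $u_1=0$. Choose any $u_2,\dots,u_{k+1}$ and $v_1,\dots,v_n$ in $\{0,\dots,h-1\}$. The numbers $g^{u_i+v_j}$ form a $(k+1)\times n$ matrix of rank one with entries in the progression. Different choices give different matrices. If the first $k+1$ rows of $A$ form such a matrix, then $\rank(A)\le n-k$. This event has probability
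\[
 h^{n+k}q^{-(k+1)n}\ge2^{-(n+k)}q^{-k(n-1)}\ge(p/16)^{k(n-1)},
\]
because $n+k\le3k(n-1)$ and $q\le2/p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: conjectures}]
(1) Let $C_1=\max(2,C(1/2,\C))$. For $p\le C_1^{-2}$, Theorem \ref{thm: upper} gives the bound $p^{k(n-1)/4}\le p^{kn/8}$. For $C_1^{-2}<p\le1/2$, we use \cite[Theorem 1.1]{Pol}. It gives \eqref{eq: Rudelson} for all $1\le k\le n$, with an absolute constant $c'$, whenever the entries are independent, real, and have atoms at most $1/2$. This suffices because $\log(1/p)\le2\log C_1$ in this range.

(2) Let $A'$ be obtained from $A$ by replacing the last row $X_n$ with an independent copy $X_n'$. Conditioning on the other rows and using the Cauchy--Schwarz inequality, we get
\[
 \P(\det A=a)^2\le\P(\det A=\det A').
\]
The last event says that the matrix with rows $X_1,\dots,X_{n-1},X_n-X_n'$ is singular. This matrix has independent entries satisfying \eqref{eq: atoms}, so Theorem \ref{thm: upper} applies with $k=1$.
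\end{proof}

We conclude with the application to submatrices. The argument is the one used in \cite{R} for Bernoulli entries, now with the constant supplied by Theorem \ref{thm: upper}.

\begin{corollary}\label{cor: submatrices}
Let $\e\in(0,1)$, $0<p\le p_0(\e,\K)$ and $N\ge m\ge m_0(\e)$. Let $A$ be an $m\times N$ matrix with i.i.d.\ entries in $\K$ whose largest atom has mass $p$. Let $\kappa$ be the largest corank of an $m\times m$ submatrix of $A$. Then with probability at least $1-2e^{-m/4}$,
\[
 \min\Big(m,\frac{\log(N/(2m))}{\log(1/p)}\Big)-2\le\kappa\le(1+\e)\frac{\log(e^2N/m)}{\log(1/p)}.
\]
\end{corollary}

\begin{proof}
Let $k$ be the smallest integer exceeding the right side. If $k>m$, the upper bound is trivial. Otherwise, for suitable $p_0$ and $m_0$, Theorem \ref{thm: upper} shows that a fixed submatrix has corank at least $k$ with probability at most
\[
 p^{km/(1+\e)}\le(e^2N/m)^{-m}.
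\]
There are at most $(eN/m)^m$ submatrices, so $\P(\kappa\ge k)\le e^{-m}$.

For the lower bound, let $h$ be the integer part of the minimum on the left. We may assume that $h\ge1$. Consider the columns whose first $h$ entries all equal a fixed atom of mass $p$. Their expected number is $Np^h\ge2m$. By Chernoff's inequality, there are at least $m$ of them with probability at least $1-e^{-m/4}$. Any $m$ such columns form a matrix with $h$ equal rows, whose corank is at least $h-1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball} K. Ball, \emph{Volumes of sections of cubes and related problems}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, 251--260.

\bibitem{Barthe} F. Barthe, \emph{On a reverse form of the Brascamp--Lieb inequality}, Invent. Math. 134 (1998), 335--361.

\bibitem{BM} M. Bays, J.-F. Martin, \emph{Incidence bounds in positive characteristic via valuations and distality}, Ann. H. Lebesgue 6 (2023).

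\bibitem{BJ} T. F. Bloom, T. G. F. Jones, \emph{A sum-product theorem in function fields}, Int. Math. Res. Not. (2014), 5249--5263.

\bibitem{BVW} J. Bourgain, V. Vu, P. M. Wood, \emph{On the singularity probability of discrete random matrices}, J. Funct. Anal. 258 (2010), 559--603.

\bibitem{Clarkson} K. L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, J. ACM 42 (1995), 488--499.

\bibitem{CLMMPS} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, \emph{Uniform sampling for matrix approximation}, Proc. ITCS 2015, 181--190.

\bibitem{FL} U. Feige, A. Lellouche, \emph{Quantitative Group Testing and the rank of random matrices}, arXiv:2006.09074.

\bibitem{HKSS} Z. Hunter, M. Kwan, L. Sauermann, M. Sawhney, \emph{On random matrices with large corank}, arXiv:2510.12933.

\bibitem{JSS} V. Jain, A. Sah, M. Sawhney, \emph{Rank deficiency of random matrices}, Electron. Commun. Probab. 27 (2022), Paper No. 14.

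\bibitem{KKS} J. Kahn, J. Koml\'os, E. Szemer\'edi, \emph{On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. 8 (1995), 223--240.

\bibitem{KL} S. R. Karingula, S. Lovett, \emph{Singularity of random integer matrices with large entries}, arXiv:2010.12081.

\bibitem{Komlos} J. Koml\'os, \emph{On the determinant of $(0,1)$ matrices}, Studia Sci. Math. Hungar. 2 (1967), 7--21.

\bibitem{LPP} G. Livshyts, G. Paouris, P. Pivovarov, \emph{On sharp bounds for marginal densities of product measures}, Israel J. Math. 216 (2016), 877--889.

\bibitem{Odl} A. M. Odlyzko, \emph{On subspaces spanned by random selections of $\pm1$ vectors}, J. Combin. Theory Ser. A 47 (1988), 124--133.

\bibitem{Pol} A. R. Polavarapu, \emph{Exponential rank bounds for random matrices}, arXiv:2606.25204.

\bibitem{R} M. Rudelson, \emph{A large deviation inequality for the rank of a random matrix}, Ann. Probab. 52 (2024), 1992--2018; arXiv:2304.09055.

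\bibitem{RV} M. Rudelson, R. Vershynin, \emph{Small ball probabilities for linear images of high-dimensional distributions}, Int. Math. Res. Not. (2015), 9594--9617.

\bibitem{SS} I. D. Shkredov, I. E. Shparlinski, \emph{On the determinants of matrices with elements from arbitrary sets}, arXiv:2408.04350.

\bibitem{ST} J. Solymosi, G. Tardos, \emph{On the number of $k$-rich transformations}, Proc. 23rd Symposium on Computational Geometry, 2007, 227--231.

\bibitem{SdZ} J. Solymosi, F. de Zeeuw, \emph{Incidence bounds for complex algebraic curves on Cartesian products}, New Trends in Intuitive Geometry, Springer, 2018, 385--405.

\bibitem{SW} Z. Song, H. Wang, \emph{Rank deficiency of Bernoulli random matrices for growing corank}, arXiv:2607.00495.

\bibitem{Tikh} K. Tikhomirov, \emph{Singularity of random Bernoulli matrices}, Ann. of Math. (2) 191 (2020), 593--634.

\end{thebibliography}

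\end{document}
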